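\documentclass[11pt]{article}
\usepackage{amssymb,latexsym,amsmath}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\bar{\mathbb{R}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Dilation of bipotentials and the antipodal theorem of Borsuk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buliga, de Saxc\'e and Vall\'ee \cite{bipofan} construct bipotentials as lower
envelopes $\inf_\lambda(\phi_\lambda(x)+\phi_\lambda^*(y))$, for families of
potentials which are convex in the sense of Fan. Many laws, among them Coulomb
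friction, are out of reach of this construction. We ask how many pairs of
hidden dual variables must be added, and then set to zero, in order to reach a
given law on $\R^n$.

Allow the potentials to take the value $+\infty$, and require the envelope to
be bi-convex and jointly lower semicontinuous. Then the answer in the worst
case is exactly $n$ for closed graphs with convex sections, and exactly $n+1$
for real valued bipotentials. The upper bounds are attained by Fan convex
families. The lower bounds hold for arbitrary families, so no weakening of
Fan's condition can improve them. If a real valued bipotential has to be
reproduced only on a bounded set, then one hidden pair is enough, under the
unchanged hypotheses of \cite{bipofan}.
\end{abstract}

{\bf MSC-class:} 49J53; 49J52; 26B25; 55M20

\section{Introduction}

An associated constitutive law is described by one convex potential $\phi$: the
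dual variables $x$, $y$ are related when $\phi(x)+\phi^*(y)=\la x,y\ra$. Dry
friction and many laws of Soil Mechanics have no such description. For them de
Saxc\'e and Feng \cite{saxfeng} replaced the sum $\phi(x)+\phi^*(y)$ by a
bipotential $b(x,y)$, which need not split into a function of $x$ and a
function of $y$.

Buliga, de Saxc\'e and Vall\'ee proposed to build a bipotential from a family
of associated laws, called a convex lagrangian cover, by the formula
\begin{equation}
b(x,y)\ =\ \inf\left\{\phi_\lambda(x)+\phi_\lambda^*(y)\ \mid\
\lambda\in\Lambda\right\} .
\label{recipe}
\end{equation}
The difficulty is to make this infimum convex in each argument. In \cite{bipo1}
they assume an implicit convexity inequality. In \cite{bipofan} (see also
\cite{survey}, section 12) they assume that the increments of the potentials,
and of their conjugates, are convex in $\lambda$ in the sense of Fan
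\cite{kyfan}.

They also point out in \cite{bipo1} that the method does not apply to contact
with friction. In \cite{coulomb} they recover Coulomb's bipotential by admitting
in (\ref{recipe}) general bipotentials in place of the sums
$\phi_\lambda(x)+\phi^*_\lambda(y)$. The pieces of the cover are then no longer
associated laws. Another remedy, used in plasticity, is to let the dissipation
potential depend on the state, see Francfort \cite{francfort}.

Here we keep the formula (\ref{recipe}) and enlarge the space. We use the
formula on $\R^{n}\times\R^k$, then we set to zero the $k$ added variables and
their duals. If the result is a given bipotential on $\R^n$, we speak of a
{\it dilation} with $k$ hidden variables. The word is borrowed from operator
theory \cite{halmos}. We have not found this question in the literature on
bipotentials, where the obstructions known to us (\cite{bipo1}, section 5)
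concern the case $k=0$.

We show first that dilations exist, and that Fan convex covers are enough to
produce them. One hidden variable gives any real valued bipotential on any
bounded set, and it gives Coulomb's bipotential everywhere. With potentials
which may take the value $+\infty$, we obtain any closed graph with convex
sections by using $n$ hidden variables, and any real valued bipotential by
using $n+1$.

The main result, theorem \ref{tmain}, says that the numbers $n$ and $n+1$
cannot be lowered. Both lower bounds come from the single law
$$y_1+x_1y_2+x_2y_3+\dots+x_{n-1}y_n+x_n\ =\ 0 .$$
We assume only that the envelope (\ref{recipe}) is bi-convex and jointly lower
semicontinuous. The family of potentials is otherwise arbitrary. The bounds
therefore limit any improvement of the theorem of \cite{bipofan} which keeps
its formula and these two properties of the result.

The proof starts from the partial conjugate of $b$, which was computed in
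\cite{bipofan} by means of Fan's minimax theorem. This conjugate satisfies a
triangle inequality. Borsuk's theorem shows that, with too few hidden
variables, the triangle inequality is incompatible with the convexity of $b$ in
its first argument.

\section{Notations and definitions}

All spaces are Euclidean, with scalar product $\la\cdot,\cdot\ra$, norm
$\|\cdot\|$ and canonical basis $e_1,e_2,\dots$ We write
$\Rb=\R\cup\{+\infty\}$. The indicator function $\chi_A$ equals $0$ on $A$ and
$+\infty$ elsewhere.

A {\it potential} on $\R^d$ is a convex, lower semicontinuous (lsc) function
$\phi:\R^d\to\Rb$ with non empty domain $\dom\phi$. Its Fenchel conjugate
$\phi^*$ is a potential too, and $\phi^{**}=\phi$. The graph of the
subdifferential $\partial\phi$ is the maximal monotone set
$$M(\phi)\ =\ \left\{(x,y)\mid \phi(x)+\phi^*(y)=\la x,y\ra\right\} .$$

A function of two vector arguments is {\it bi-convex} if it is convex in each
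of them. When we call it lsc we mean lsc {\it with respect to the pair} of
arguments. A real valued bi-convex function is locally Lipschitz
(\cite{dacorogna}, Theorem 2.31).

The Moreau envelope of a potential is
$\hat\phi(z)=\min_x\{\phi(x)+\frac12\|x-z\|^2\}$. We shall use two classical
facts.
\begin{enumerate}
\item[(i)] (\cite{moreau}) The map $\phi\mapsto\hat\phi$ is a bijection from
the potentials onto the convex differentiable functions with $1$-Lipschitz
gradient. For any $z$, the pair $(z-\nabla\hat\phi(z),\nabla\hat\phi(z))$ is
the only $(x,y)\in M(\phi)$ with $x+y=z$.
\item[(ii)] (\cite{rw}, Theorems 7.37 and 11.34) If $\phi_j$, $\phi$ are
potentials and $\hat\phi_j\to\hat\phi$ pointwise, then $\phi_j$ epi-converges
to $\phi$ and $\phi_j^*$ epi-converges to $\phi^*$. Epi-convergence means that,
for any $x$, we have $\liminf\phi_j(x^j)\geq\phi(x)$ for all sequences
$x^j\to x$, and $\phi_j(x^j)\to\phi(x)$ for at least one of them.
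\end{enumerate}

\section{Bipotentials}

This section recalls material from \cite{bipo1}, \cite{bipofan}, with two
adaptations which are signalled below.

\begin{defi}
A bipotential on $\R^d$ is a function $b:\R^d\times\R^d\to\Rb$ such that:
\begin{enumerate}
\item[(a)] all the functions $b(x,\cdot)$, $b(\cdot,y)$ are convex and lsc;
\item[(b)] $b(x,y)\geq\la x,y\ra$ everywhere;
\item[(c)] each of the relations $y\in\partial b(\cdot,y)(x)$ and
$x\in\partial b(x,\cdot)(y)$ is equivalent to $b(x,y)=\la x,y\ra$.
\end{enumerate}
The set where $b(x,y)=\la x,y\ra$ is the graph of $b$, denoted by $M(b)$.
\label{dbipo}
\end{defi}

A non empty set $M\subset\R^d\times\R^d$ is a {\it BB-graph} if all its
sections, at fixed $x$ and at fixed $y$, are convex and closed. These are
exactly the non empty graphs of bipotentials (\cite{bipo1}, Theorem 3.2).

\medskip

{\bf Examples.} {\bf (1.)} Any potential $\phi$ gives the {\it separable}
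bipotential $\phi(x)+\phi^*(y)$.

{\bf (2.)} (Coulomb friction, \cite{saxfeng}, \cite{coulomb}) Split the vectors
of $\R^3$ into normal and tangential parts, $x=(x_N,x_T)\in\R\times\R^2$. For a
friction coefficient $\mu>0$, the bipotential is
$$b_C(x,y)\ =\ \mu\,y_N\|x_T\|+\chi_{\{x_N\leq0\}}+
\chi_{\{\|y_T\|\leq\mu y_N\}} .$$

\begin{defi}
A convex lagrangian cover of $M\subset\R^d\times\R^d$ is a family of potentials
$\phi_\lambda$, indexed by a non empty compact space $\Lambda$, such that
$M=\bigcup_\lambda M(\phi_\lambda)$ and the function
$f(\lambda,x,y)=\phi_\lambda(x)+\phi^*_\lambda(y)$ is lsc on
$\Lambda\times\R^d\times\R^d$.

The cover is regular if $\Lambda$ is Hausdorff and, for any $x$ and $y$, the
functions $\lambda\mapsto\phi_\lambda(x)$ and $\lambda\mapsto\phi^*_\lambda(y)$
are real valued and continuous.
\end{defi}

In \cite{bipo1}, \cite{bipofan} the function $f$ is only asked to be lsc in
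$(\lambda,x)$ and in $(\lambda,y)$. This makes no difference for regular
covers, because $f$ is then continuous (\cite{rocka}, Theorem 10.7).

\begin{defi}
A convex lagrangian cover is a Fan cover if the following condition holds for
the family $(\phi_\lambda)$, and also for the family $(\phi^*_\lambda)$. Given
$\lambda_1,\lambda_2\in\Lambda$, numbers $\alpha,\beta>0$ with $\alpha+\beta=1$,
and $x\in\dom\phi_{\lambda_1}\cap\dom\phi_{\lambda_2}$, there is
$\lambda\in\Lambda$ such that $x\in\dom\phi_\lambda$ and, for all $z$,
\begin{equation}
\phi_\lambda(z)-\phi_\lambda(x)\ \geq\
\alpha\left(\phi_{\lambda_1}(z)-\phi_{\lambda_1}(x)\right)+
\beta\left(\phi_{\lambda_2}(z)-\phi_{\lambda_2}(x)\right) .
\label{fan}
\end{equation}
\end{defi}

This is the Fan bi-implicit convexity of \cite{bipofan}, Definition 4.2, written
so that it has a meaning for potentials with infinite values. In finite
dimension the main result of that paper reads as follows.

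\begin{thm} {\rm (\cite{bipofan}, Theorem 4.4)}
For a regular Fan cover of a BB-graph $M$, the formula (\ref{recipe}) defines a
bipotential with graph $M$.
\label{tsource}
\end{thm}

\section{Lagrangian bipotentials}

We need a name for the lsc bipotentials which the formula (\ref{recipe}) can
produce, whatever the hypotheses on the family.

\begin{defi}
A function $b:\R^d\times\R^d\to\Rb$ is a lagrangian bipotential if it is
bi-convex, lsc, and equal to the infimum of a non empty family of separable
bipotentials.
\end{defi}

Such a function is indeed a bipotential. The points (a), (b) of definition
\ref{dbipo} are clear. If $b(\cdot,y)$ is not identically $+\infty$, then
$\phi^*(y)$ is finite for some potential $\phi$ of the family, hence the infimum
of $b(\cdot,y)-\la\cdot,y\ra$ is $0$. This fact and the symmetric one give (c).

In this section the variables in $\R^d$ are denoted by $\xi,\eta,\zeta$. To a
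bi-convex lsc function $S:\R^d\times\R^d\to\Rb$ we associate the sets
$$\Phi(S)\ =\ \left\{\phi\mbox{ potential}\ \mid\
\phi(\xi)+\phi^*(\eta)\geq S(\xi,\eta)\mbox{ for all }\xi,\eta\right\} ,$$
$$C_S(\xi)\ =\ \left\{(\zeta,g)\in\R^d\times\R\ \mid\
\la\zeta,\eta\ra+g\leq S(\xi,\eta)\mbox{ for all }\eta\right\} .$$
The set $C_S(\xi)$ is convex. Since $S(\xi,\cdot)$ is convex and lsc, we have
\begin{equation}
S(\xi,\eta)\ =\ \sup\left\{\la\zeta,\eta\ra+g\ \mid\
(\zeta,g)\in C_S(\xi)\right\} .
\label{sup}
\end{equation}

\begin{lema}
A potential $\phi$ belongs to $\Phi(S)$ if and only if
\begin{equation}
\phi(\xi)\ \geq\ \phi(\zeta)+g\qquad\mbox{for all }\xi\mbox{ and all }
(\zeta,g)\in C_S(\xi) .
\label{linear}
\end{equation}
Consequently $\Phi(S)$ contains any convex combination of two of its elements
whose domains meet. The same is true for $\{\phi^*\mid\phi\in\Phi(S)\}$.
\label{lphi}
\end{lema}

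\paragraph{Proof.}
Because $\phi^{**}=\phi$, the inequality
$\phi(\xi)+\phi^*(\eta)\geq\la\zeta,\eta\ra+g$ holds for all $\eta$ if and only
if $\phi(\xi)\geq\phi(\zeta)+g$. Together with (\ref{sup}) this proves the first
assertion. The inequalities (\ref{linear}) are preserved by convex
combinations. For the conjugates, exchange the arguments of $S$.
$\quad\blacksquare$

\begin{prop}
For any Fan cover of a set $M$, the formula (\ref{recipe}) defines a lagrangian
bipotential with graph $M$. Conversely, any lagrangian bipotential is obtained
in this way from a Fan cover.
\label{pfan}
\end{prop}

\paragraph{Proof.}
Take a Fan cover. As $\Lambda$ is compact and $f$ is lsc, the infimum is
attained and $b$ is lsc. In particular $M(b)=M$. Suppose that
$b(\xi,\eta_i)=f(\lambda_i,\xi,\eta_i)$ is finite for $i=1,2$, and let $\lambda$
be given by (\ref{fan}) at the point $\xi$. For any $\zeta\in\dom\phi_\lambda$
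we get
$$\phi_\lambda(\xi)+\la\zeta,\alpha\eta_1+\beta\eta_2\ra-\phi_\lambda(\zeta)\
\leq\ \alpha\,b(\xi,\eta_1)+\beta\,b(\xi,\eta_2) .$$
The supremum over $\zeta$ shows that $b(\xi,\cdot)$ is convex. The other
argument is treated with the conjugates.

Conversely, let $b$ be a lagrangian bipotential. Endow the set
$\Lambda_0=\{\phi\in\Phi(b)\mid\hat\phi(0)=0\}$ with the metrizable topology of
locally uniform convergence of $\nabla\hat\phi$. By the fact (ii), the function
$(\phi,\xi,\eta)\mapsto\phi(\xi)+\phi^*(\eta)$ is lsc on
$\Lambda_0\times\R^d\times\R^d$.

The sets $\{\phi\in\Lambda_0\mid\|\nabla\hat\phi(0)\|\leq r\}$ are compact.
Indeed, by (i) and the Arzel\`a--Ascoli theorem, any sequence in such a set has
a subsequence $\phi_j$ which converges in the above sense to a potential $\phi$
with $\hat\phi(0)=0$. Given $\xi,\eta$, by (ii) there are $\xi^j\to\xi$,
$\eta^j\to\eta$ such that
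$$\phi(\xi)+\phi^*(\eta)\ =\ \lim\left(\phi_j(\xi^j)+\phi_j^*(\eta^j)\right)\
\geq\ \liminf b(\xi^j,\eta^j)\ \geq\ b(\xi,\eta) ,$$
so $\phi\in\Lambda_0$.

Let $\Lambda=\Lambda_0\cup\{\infty\}$ be the one point compactification, and
attach to the index $\infty$ an arbitrary potential from $\Lambda_0$. With
$a=\nabla\hat\phi(0)$ we have $(-a,a)\in M(\phi)$, therefore
$$\phi(\xi)+\phi^*(\eta)\ \geq\ \la\xi,a\ra-\phi^*(a)-\la a,\eta\ra-\phi(-a)\
=\ \|a\|^2+\la\xi-\eta,a\ra .$$
This tends to $+\infty$ with $\|a\|$, uniformly for bounded $\xi,\eta$. Thus $f$
is lsc also at the points where $\lambda=\infty$.

Up to additive constants, $\Lambda_0$ contains the family which defines $b$.
Hence the formula (\ref{recipe}) returns $b$, and we have a cover of $M(b)$. By
lemma \ref{lphi}, the condition (\ref{fan}) can be satisfied with equality, for
the potentials and for their conjugates. $\quad\blacksquare$

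\medskip

For the bipotentials of theorem \ref{tsource}, the proof in \cite{bipofan} shows
that the conjugate of $b(\xi,\cdot)$ is
$\zeta\mapsto\max_\lambda(\phi_\lambda(\zeta)-\phi_\lambda(\xi))$. As a function
of $(\xi,\zeta)$ this maximum satisfies the triangle inequality. The point (a)
of the next lemma is a form of that inequality. The point (b) is close to the
subadditivity which defines the fans of Ioffe \cite{ioffe}.

\begin{lema}
Let $b$ be a lagrangian bipotential, and write $C=C_b$.
\begin{enumerate}
\item[(a)] If $(\zeta,g)\in C(\xi)$ then $b(\xi,\eta)\geq b(\zeta,\eta)+g$ for
all $\eta$.
\item[(b)] If $b(\xi,0)$ and $b(-\xi,0)$ are finite, then $C(0)$ is contained in
the closure of $\frac12\left(C(\xi)+C(-\xi)\right)$.
\item[(c)] If $\xi^j\to\xi$ and the sequence $b(\xi^j,0)$ is bounded, then any
element of $C(\xi)$ is a limit of elements of $C(\xi^j)$.
\end{enumerate}
\label{lC}
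\end{lema}

\paragraph{Proof.}
For (a), add $\phi^*(\eta)$ to (\ref{linear}) and take the infimum over the
family which defines $b$.

For the other points we use a separation argument. Let $G\subset\R^d\times\R$ be
non empty, convex and stable under decreasing the last coordinate. Suppose that
$g'\leq A$ for all $(\zeta',g')\in G$, and that
$\dist((\zeta,g),G)\geq\varepsilon>0$. There is a unit vector $(\eta',r)$,
necessarily with $r\geq0$, such that
$\la\zeta'-\zeta,\eta'\ra+r(g'-g)\leq-\varepsilon$ on $G$. Choose
$\kappa\in(0,1]$ with $\kappa(A-g)\leq\varepsilon/2$. Add $\kappa(g'-g)$ to the
inequality and divide by $r+\kappa\in[\kappa,2]$. We obtain a vector $\eta$ with
\begin{equation}
\|\eta\|\leq\frac1\kappa ,\qquad
\sup_{(\zeta',g')\in G}\left\{\la\zeta',\eta\ra+g'\right\}\ \leq\
\la\zeta,\eta\ra+g-\frac\varepsilon4 .
\label{separ}
\end{equation}

If (b) fails for $(\zeta,g)\in C(0)$, take $G=\frac12(C(\xi)+C(-\xi))$ and
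$A=\frac12(b(\xi,0)+b(-\xi,0))$. By (\ref{sup}) and (\ref{separ}),
$$\frac12\left(b(\xi,\eta)+b(-\xi,\eta)\right)\ <\ \la\zeta,\eta\ra+g\ \leq\
b(0,\eta) ,$$
which contradicts the convexity of $b(\cdot,\eta)$.

If (c) fails for $(\zeta,g)\in C(\xi)$, take $G=C(\xi^j)$ along a subsequence,
with $A$ and $\varepsilon$ independent of $j$. We get a bounded sequence
$\eta^j$ with $b(\xi^j,\eta^j)\leq\la\zeta,\eta^j\ra+g-\varepsilon/4$. As $b$ is
lsc, a cluster point $\eta$ satisfies $b(\xi,\eta)<\la\zeta,\eta\ra+g$. This
contradicts $(\zeta,g)\in C(\xi)$. $\quad\blacksquare$

\section{Construction of dilations}

\begin{defi}
Let $b$ be a lagrangian bipotential on $\R^n\times\R^k$. Its trace is the
function
$$\tr b\,(x,y)\ =\ b\left((x,0),(y,0)\right) ,\qquad x,y\in\R^n .$$
We say that $b$ is a dilation of the function $\tr b$, and also a dilation of
the set $\{(x,y)\mid\tr b\,(x,y)=\la x,y\ra\}$, with $k$ hidden variables.
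\end{defi}

By proposition \ref{pfan}, any dilation comes from a Fan cover. We begin with a
local statement, for which regular covers are enough.

\begin{thm}
Let $b_0$ be a real valued bipotential on $\R^n$ and let $R>0$. There is a
regular Fan cover on $\R^{n+1}$ whose bipotential $b$ satisfies
$\tr b\,(x,y)=b_0(x,y)$ whenever $\|x\|+\|y\|\leq R$.
\label{tlocal}
\end{thm}

\paragraph{Proof.}
We first modify $b_0$ far from the origin. Let $A$ be the maximum of $|b_0|$ for
$\|x\|+\|y\|\leq4R$, and put $\ell(x,y)=\frac AR(\|x\|+\|y\|-2R)$. Define
$b_1=\max(b_0,\ell)$ where $\|x\|+\|y\|<4R$, and $b_1=\ell$ where
$\|x\|+\|y\|>3R$. The two definitions agree on the overlap. Hence $b_1$ is
bi-convex and globally Lipschitz, with some constant $L$. It equals $b_0$ for
$\|x\|+\|y\|\leq R$.

Choose $K>0$ such that $K^2\geq b_1(z,v)-\la z,v\ra$ for $\|z\|\leq L$,
$\|v\|\leq R$. For $t,s\in\R$ and $\|v\|\leq R$ put
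$$S\left((x,t),(y,s)\right)=b_1(x,y)+K(s-t) ,\qquad
\psi_v(x,t)=\max\left\{\la x,v\ra,\ b_1(x,v)-Kt\right\} .$$
Let $Q=\frac12\|\cdot\|^2$ on $\R^{n+1}$. The convex functions $\psi_v$ have
linear growth, uniformly in $v$. So there is $\rho>0$ such that, for all $v$
with $\|v\|\leq R$, we have $\psi_v\leq Q+\rho$ everywhere and
$\psi_v\geq Q-\rho$ on the set $\{\|x\|\leq L+R,\ 0\leq t\leq K\}$. The cover
is
$$\Lambda\ =\ \left\{\phi\in\Phi(S)\ \mid\ |\phi-Q|\leq\rho\right\} ,$$
with the topology of locally uniform convergence.

The convex functions with $|\phi-Q|\leq\rho$ form a compact metrizable set
(\cite{rocka}, Theorem 10.9). For them the supremum which defines
$\phi^*(\eta)$ may be restricted to the ball of center $\eta$ and radius
$2\sqrt\rho$. Thus $\phi^*(\eta)$ is continuous in $(\phi,\eta)$, and $\Lambda$
is closed, hence compact. The condition $|\phi-Q|\leq\rho$ is equivalent to
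$|\phi^*-Q|\leq\rho$. By lemma \ref{lphi}, both $\Lambda$ and the set of its
conjugates are convex. Therefore $\Lambda$, if not empty, is a regular Fan
cover. Its bipotential satisfies $b\geq S$, so $\tr b\geq b_1$.

For $\|v\|\leq R$ let $\phi_v=\max(\psi_v,Q-\rho)$. If $\|z\|\leq L$ then
$\phi_v(z,K)=\la z,v\ra$. It follows that $\phi_v^*(y,s)\geq L\|y-v\|+Ks$, and
$$\phi_v(x,t)+\phi_v^*(y,s)\ \geq\ b_1(x,v)-Kt+L\|y-v\|+Ks\ \geq\
S\left((x,t),(y,s)\right) .$$
Hence $\phi_v\in\Lambda$. From $\phi_v(x,t)\geq\la x,v\ra$ we get
$\phi_v^*(v,0)\leq0$. For $\|x\|+\|v\|\leq R$ this gives
$\tr b\,(x,v)\leq\phi_v(x,0)=b_0(x,v)$. $\quad\blacksquare$

\medskip

The hidden variable cannot be omitted. Take $b_0(x,y)=\la x,y\ra+\|x+y\|^2$. If
the bipotential of a cover on $\R^n$ agreed with $b_0$ near the origin, then some
$M(\phi_\lambda)$ would contain $(0,0)$ and would lie in $\{x+y=0\}$ near that
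point. This contradicts the fact (i). The obstruction is the one of
\cite{bipo1}, Remark 5.2.

A graph with a regular cover has bounded sections. For the global statements we
therefore use covers which are not regular.

\begin{thm}
A non empty set $M\subset\R^n\times\R^n$ has a dilation if and only if it is a
closed BB-graph. In that case it has a dilation with $n$ hidden variables.
\label{tgraph}
\end{thm}

\paragraph{Proof.}
The condition is necessary, because a trace is bi-convex, lsc and not smaller
than $\la x,y\ra$. Conversely, for $(u,v)\in M$ consider on $\R^n\times\R^n$ the
conjugate potentials
$$\phi_{u,v}(x,p)=\chi_{\{u\}}(x-p)+\la p,v\ra ,\qquad
\phi_{u,v}^*(y,q)=\la u,y\ra+\chi_{\{v\}}(y+q) .$$
The infimum of their sums is $\la x,y\ra+\la p,q\ra+\chi_M(x-p,y+q)$. This
function is bi-convex and lsc, and it is a dilation of $M$.
$\quad\blacksquare$

\medskip

The trace in this proof is infinite outside $M$. One more variable allows us to
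prescribe the trace.

\begin{thm}
Let $b_0$ be a bipotential on $\R^n$ which is real valued or, more generally, is
a supremum of real valued bi-convex functions. Then $b_0$ has a dilation with
$n+1$ hidden variables.
\label{tglobal}
\end{thm}

\paragraph{Proof.}
We need an lsc function $B(u,r;v)$ on $\R^n\times\R\times\R^n$, with values in
$\Rb$, convex in $(u,r)$ and convex in $v$, such that
$$B(u,1;v)=b_0(u,v) ,\qquad B(0,0;v)=0 .$$
For a real valued bi-convex function $a$, put $B_a=+\infty$ if $r<0$, and
$$B_a(u,r;v)\ =\ \lim_{\varepsilon\downarrow0}\ (r+\varepsilon)\,
a\left(\frac u{r+\varepsilon},v\right)\qquad\mbox{if }r\geq0 .$$
If we subtract $\varepsilon\,a(0,v)$ from the expression under the limit, we
obtain continuous functions of $(u,r,v)$. By the convexity of $a(\cdot,v)$ they
do not decrease as $\varepsilon$ decreases. So the limit exists in $\Rb$ and is
lsc. It inherits the two convexity properties from the expression under the
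limit. We take for $B$ the supremum of the $B_a$, over a family of functions $a$
with supremum $b_0$.

For $\xi=(x,p,t)$ and $\eta=(y,q,s)$ in $\R^n\times\R^n\times\R$ define
$$S(\xi,\eta)=\la p,y+q\ra+s+B(x-p,1-t;y+q) ,\qquad
b(\xi,\eta)=\max\left\{\la\xi,\eta\ra,\ S(\xi,\eta)\right\} .$$
The function $b$ is bi-convex and lsc, and it reduces to $b_0(x,y)$ when
$p,t,q,s$ vanish. At the points $\xi=(z,z,1)$ we have
$b(\xi,\eta)=\la\xi,\eta\ra$ for all $\eta$.

Fix $\eta$ and put $\phi_\eta=b(\cdot,\eta)$. This is a potential with
$\phi_\eta^*(\eta)=0$. For any $\eta'=(y',q',s')$ the points $(z,z,1)$ give
$$\phi_\eta^*(\eta')\ \geq\ \sup_z\,\la z,y'+q'-y-q\ra+s'-s .$$
Hence either $\phi_\eta^*(\eta')=+\infty$, or $y'+q'=y+q$ and
$$\phi_\eta(\xi)+\phi_\eta^*(\eta')\ \geq\ S(\xi,\eta)+s'-s\ =\ S(\xi,\eta') .$$
With Fenchel's inequality we obtain in both cases
$\phi_\eta(\xi)+\phi_\eta^*(\eta')\geq b(\xi,\eta')$. There is equality when
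$\eta=\eta'$. Thus $b$ is the infimum of the separable bipotentials of the
$\phi_\eta$. $\quad\blacksquare$

\medskip

{\bf Example.} Coulomb's bipotential needs exactly one hidden variable. For
$\lambda\geq0$ take
$$\phi_\lambda(x,p)\ =\ \lambda\left(p+\mu\|x_T\|\right)+\chi_{\{x_N\leq p\}} .$$
The first term is a potential used in \cite{coulomb}, section 5, with the hidden
variable $p$ in place of $x_N$. The conjugate $\phi_\lambda^*(y,q)$ is the
indicator function of $\{y_N\geq0,\ y_N+q=\lambda,\ \|y_T\|\leq\mu\lambda\}$. So
(\ref{recipe}) gives
$$(y_N+q)\left(p+\mu\|x_T\|\right)+\chi_{\{x_N\leq p\}}+
\chi_{\{y_N\geq0,\ \|y_T\|\leq\mu(y_N+q)\}} ,$$
which is bi-convex and lsc, with trace $b_C$.

The function $b_C$ itself is not lagrangian. Take $x=(0,x_T)\neq0$ and
$z=(\mu\|x_T\|,0)$. Then $\la z,\cdot\ra\leq b_C(x,\cdot)$, while $b_C(x,0)=0$
and $b_C(z,0)=+\infty$. This violates lemma \ref{lC} (a).

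\section{Main result}

Let $J$ be the nilpotent shift $Jx=(0,x_1,\dots,x_{n-1})$ of $\R^n$. Its kernel
is $\R e_n$. Put $w(x)=e_1+Jx$ and
$$E(x,y)\ =\ \la w(x),y\ra+x_n\ =\ y_1+x_1y_2+\dots+x_{n-1}y_n+x_n .$$
We consider
$$M_E=\left\{(x,y)\mid E(x,y)=0\right\} ,\qquad
b_E(x,y)=\la x,y\ra+|E(x,y)| .$$
The function $E$ is affine in each argument, and the coefficients of $y_1$ and of
$x_n$ equal $1$. Therefore all sections of $M_E$ are hyperplanes, $M_E$ is a
closed BB-graph, and $b_E$ is a real valued bipotential with graph $M_E$.

We use two topological theorems. Borsuk's theorem \cite{borsuk} says that a
continuous map from a closed ball of $\R^m$ centered at $0$ into $\R^k$, with
$k\leq m$, has a zero if it is odd on the boundary sphere. Cellina's theorem
(\cite{aubin}, chapter 1, section 12) applies to a multivalued map from such a
ball into $\R^k$ with compact graph and non empty convex values. It says that any
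$\varepsilon$-neighbourhood of the graph contains the graph of a continuous
function on the ball. We combine them in a standard way.

\begin{lema}
Let $1\leq k\leq m$ and let $Z$ be a multivalued map on the ball
$\{x\in\R^m\mid\|x\|\leq r\}$, with compact graph, whose values are non empty
convex subsets of $\R^k\setminus\{0\}$. Then there are $x$ with $\|x\|=r$ and a
unit vector $u\in\R^k$ such that each of $Z(x)$, $Z(-x)$ contains a positive
multiple of $u$.
\label{lborsuk}
\end{lema}

\paragraph{Proof.}
Let $q_\varepsilon$ be given by Cellina's theorem. For small $\varepsilon$ it has
no zero. Extend it to the ball of radius $2r$ by giving it the value
$q_\varepsilon(x)-t\,q_\varepsilon(-x)$ at $(1+t)x$, for $\|x\|=r$ and
$t\in[0,1]$. The extension is odd on the boundary, so
$q_\varepsilon(x)=t\,q_\varepsilon(-x)$ for some such $x$ and $t$. Let
$\varepsilon\to0$ along a suitable sequence. We get $x$ with $\|x\|=r$,
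$t\in[0,1]$ and $q^\pm\in Z(\pm x)$ such that $q^+=tq^-$. Finally $t>0$, because
$q^+\neq0$. $\quad\blacksquare$

\medskip

Here is the idea of the lower bound. An affine minorant of $b(\xi,\cdot)$ with
slope $\zeta$ may be seen as a move from $\xi$ to $\zeta$. By lemma \ref{lC} (a),
moves can be composed. The moves forced by the law $M_E$ cannot be composed
inside $\R^n$, so they must displace the hidden variables. In one half space this
displacement has to grow at infinity. But by convexity the displacements at $x$
and $-x$ can be chosen with a fixed average. With too few hidden variables there
are points $\pm x$ at which the two displacements cannot cancel.

\begin{thm}
Let $n\geq1$, $k\geq0$, and let $b$ be a lagrangian bipotential on
$\R^n\times\R^k$.
\begin{enumerate}
\item[(A)] If $b$ is a dilation of the graph $M_E$, then $k\geq n$.
\item[(B)] If $b$ is a dilation of $b_E$, or more generally if $\tr b-b_E$ is
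bounded, then $k\geq n+1$.
\end{enumerate}
\label{tmain}
\end{thm}

\paragraph{Proof.}
The point (A) for $n=1$ is immediate. Indeed, if $k=0$ then the line
$M_E=\{x+y=0\}$ contains a maximal monotone set $M(\phi)$, which is impossible.
From now on $n\geq2$ in case (A).

We treat both cases together. Put
$$D(\xi,\eta)=b(\xi,\eta)-\la\xi,\eta\ra ,\qquad
D_0(x,y)=D\left((x,0),(y,0)\right) .$$
These functions are non negative, bi-convex and lsc. In case (A), $D_0$ vanishes
exactly where $E$ does, and we set $c=0$, $W=\{x\in\R^n\mid x_n=0\}$. In case (B)
we choose $c$ with $|D_0-|E||\leq c$, and we set $W=\R^n$. In both cases we have
to prove that $k>\dim W$.

For $x\in W$ we have $0\leq b((x,0),0)=D_0(x,0)\leq|x_n|+c$. So the points (b)
and (c) of lemma \ref{lC} may be used on $W\times\{0\}$.

\medskip

{\bf Step 1. Moves.} Let $x\in W$ and $((z,\tau),g)\in C_b(x,0)$. Then
$\la z-x,y\ra+g\leq D_0(x,y)$ for all $y$. The right hand side is at most $c$ on
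the hyperplane $\{E(x,\cdot)=0\}$, hence $z-x$ is a multiple of its normal
$w(x)$. We may therefore write
$$z=x+\theta\,w(x) ,\qquad g=\theta x_n-\sigma .$$
We call $(\theta,\tau,\sigma)\in\R\times\R^k\times\R$ a {\it move at $x$}. The
moves at $x$ form a convex set. Since $\theta=z_1-x_1$, the move depends
continuously on $(x,z,\tau,g)$. By (\ref{sup}),
\begin{equation}
D_0(x,y)\ =\ \sup\left\{\theta E(x,y)-\sigma\ \mid\
(\theta,\tau,\sigma)\mbox{ is a move at }x\right\} .
\label{moves}
\end{equation}
In particular any move has $\sigma\geq-c$, and in case (B) it has
$|\theta|\leq1$. Lemma \ref{lC} (a), with $\eta=(y,0)$, gives for any move at
$x$ and any $y$
\begin{equation}
D\left((x+\theta w(x),\tau),(y,0)\right)\ \leq\ D_0(x,y)-\theta E(x,y)+\sigma .
\label{trans}
\end{equation}

Now use (\ref{moves}) with $x=0$ and $y=se_1$, $s>0$. In case (A) we have
$D_0(0,e_1)>0$, so there is a move $(\theta_0,\tau_0,\sigma_0)$ at $0$ with
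$\theta_0\neq0$. Let $I$ be a bounded open interval around $\theta_0$ whose
closure $\bar I$ does not contain $0$. In case (B) we have
$D_0(0,se_1)\geq s-c$ for all $s>0$, so there is a move
$(\theta_0,\tau_0,\sigma_0)$ at $0$ with $\theta_0>7/8$. Let $I=(3/4,2)$.

Put $\bar\sigma=2\sigma_0+c+1$. A move at $x$ is called {\it good} if
$$\theta\in I\qquad\mbox{and}\qquad\sigma<\bar\sigma+\frac{|x_n|}4 .$$
Let $F(x)\subset\R^k$ be the set of the components $\tau$ of the good moves at
$x$. It is convex. The conditions for being good are open, so lemma \ref{lC} (c)
gives:
\begin{equation}
\mbox{if }x^j\to x\mbox{ in }W\mbox{ and }\tau\in F(x),\mbox{ then }
\dist(\tau,F(x^j))\to0 .
\label{Flsc}
\end{equation}

\medskip

{\bf Step 2.} {\it For any $x\in W$, the vector $2\tau_0$ belongs to the closure
of $F(x)+F(-x)$. In particular $F(x)$ is not empty.}

For $x=0$ this holds because $(\theta_0,\tau_0,\sigma_0)$ is good. Let $x\neq0$.
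By lemma \ref{lC} (b) there are moves
$(\theta_j^\pm,\tau_j^\pm,\sigma_j^\pm)$ at $\pm x$ such that
$$\theta_j^++\theta_j^-\to2\theta_0 ,\qquad
(\theta_j^+-\theta_j^-)\,Jx\to0 ,\qquad\tau_j^++\tau_j^-\to2\tau_0 ,$$
$$\sigma_j^++\sigma_j^--(\theta_j^+-\theta_j^-)\,x_n\to2\sigma_0 .$$
In case (A) we have $x_n=0$ and $Jx\neq0$, hence $\theta_j^\pm\to\theta_0$. In
case (B) we have $\theta_j^\pm\leq1$ and $2\theta_0>7/4$, hence
$\theta_j^\pm\in(3/4,1]$ for large $j$. Using $\sigma_j^\mp\geq-c$, we obtain in
both cases
$$\limsup\sigma_j^\pm\ \leq\ 2\sigma_0+c+\frac{|x_n|}4 .$$
So these moves are good for large $j$, which proves the claim.

Let $\delta$ be the greatest lsc function on $W$ which does not exceed the finite
function $x\mapsto\dist(0,F(x))$.

\medskip

{\bf Step 3.} {\it We have $\delta(x)>0$ for any $x\in W$.}

Otherwise there are $x^j\to x$ and good moves $(\theta_j,\tau_j,\sigma_j)$ at
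$x^j$ with $\tau_j\to0$. We may suppose that $\theta_j\to\theta\in\bar I$ and
$\sigma_j\to\sigma\in\R$. Put $z=x+\theta w(x)$. As $D$ is lsc, (\ref{trans})
gives
\begin{equation}
D_0(z,y)\ \leq\ D_0(x,y)-\theta E(x,y)+\sigma\qquad\mbox{for all }y .
\label{flat}
\end{equation}

In case (B) take $y=se_1$, divide by $s$ and let $s\to+\infty$. We get
$1\leq1-\theta$, which is false.

In case (A), (\ref{flat}) shows that the convex function $D_0(z,\cdot)$ is
bounded on the hyperplane $H=\{E(x,\cdot)=0\}$. It vanishes on the hyperplane
$H'=\{E(z,\cdot)=0\}$. The normals $w(x)$ and $w(z)$ begin with the coordinates
$(1,x_1)$ and $(1,x_1+\theta)$, so they are not parallel. Hence
$\frac12(H+H')=\R^n$ and $D_0(z,\cdot)$ is bounded on $\R^n$. It is then
constant, although its zero set is exactly $H'$. This is a contradiction.

\medskip

{\bf Step 4.} {\it We have $\delta(x)\to+\infty$ when $\|x\|\to\infty$ with
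$x\in W$ and $x_n\geq0$.}

Otherwise there are points $x^j\in W$, with $r_j=\|x^j\|\to\infty$ and
$x^j_n\geq-1$, and good moves $(\theta_j,\tau_j,\sigma_j)$ at $x^j$ with
$\tau_j$ bounded. We may suppose that $\theta_j\to\theta\in\bar I$ and
$x^j/r_j\to v\in W$, where $\|v\|=1$ and $v_n\geq0$. The points
$\zeta^j=(x^j+\theta_jw(x^j),\tau_j)$ satisfy
$$\frac{\zeta^j}{r_j}\ \to\ (\bar v,0) ,\qquad\mbox{where }\bar v=v+\theta Jv .$$
Let $E'(x,y)=\la Jx,y\ra+x_n$ be the linear part of $E(\cdot,y)$.

{\it Case (A).} Here $v_n=0$, so $Jv\neq0$. Let $y$ be orthogonal to $Jv$ and let
$y^j$ be its orthogonal projection on $\{E(x^j,\cdot)=0\}$. Then
$$\|y^j-y\|\ =\ \frac{|E(x^j,y)|}{\|w(x^j)\|}\ \to\
\frac{|\la Jv,y\ra|}{\|Jv\|}\ =\ 0 .$$
By (\ref{trans}) we have $D(\zeta^j,(y^j,0))\leq\bar\sigma$. The point
$a^j=-y_1^j\,e_n$ satisfies $E(a^j,y^j)=0$, so $D_0(a^j,y^j)=0$. By convexity,
$$D\left(\Big(1-\frac1{r_j}\Big)(a^j,0)+\frac{\zeta^j}{r_j}\,,\ (y^j,0)\right)\
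\leq\ \frac{\bar\sigma}{r_j} .$$
In the limit $D_0(-y_1e_n+\bar v,y)=0$, that is $E'(\bar v,y)=0$. Since
$E'(v,y)=0$ and $\theta\neq0$, we have proved that
$$\la J^2v,y\ra+(Jv)_n\ =\ 0\qquad\mbox{for any }y\mbox{ orthogonal to }Jv .$$
Thus $(Jv)_n=0$ and $J^2v$ is a multiple of $Jv$. As $J$ is nilpotent, $J^2v=0$,
so $Jv\in\R e_n$. It follows that $Jv=0$, a contradiction.

{\it Case (B).} Fix $y\in\R^n$ and $t>0$. For large $j$, convexity and
(\ref{trans}) give
$$D\left(\frac t{r_j}\,\zeta^j,(y,0)\right)\ \leq\ D_0(0,y)+\frac t{r_j}
\left(|E(x^j,y)|+c-\theta_jE(x^j,y)+\bar\sigma+\frac{|x^j_n|}4\right) .$$
Letting $j\to\infty$ we get
$$D_0(t\bar v,y)\ \leq\ D_0(0,y)+
t\left(|E'(v,y)|-\theta E'(v,y)+\frac{v_n}4\right) .$$
Divide by $t$ and let $t\to+\infty$. The result is
\begin{equation}
|E'(\bar v,y)|\ \leq\ |E'(v,y)|-\theta E'(v,y)+\frac{v_n}4\qquad
\mbox{for all }y .
\label{rec}
\end{equation}
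If $Jv=0$ then $\bar v=v=e_n$ and (\ref{rec}) says that $\theta\leq1/4$, which is
false. If $Jv\neq0$, let $i$ be the first index with $(Jv)_i\neq0$. Then
$(J^2v)_i=0$. For $y=se_i/(Jv)_i$ we have $E'(v,y)=s+v_n$ and
$E'(\bar v,y)=s+\bar v_n$. When $s\to+\infty$, (\ref{rec}) gives
$1\leq1-\theta$, which is false too.

\medskip

{\bf Step 5. Conclusion.} By step 3 the non empty set $F(0)$ does not contain
$0$, so $k\geq1$. Suppose that $k\leq\dim W$. For $x\in W$ define
$$Z(x)\ =\ \left\{q\in\R^k\ \mid\ \|q\|\leq1\mbox{ and }
\la\tau,q\ra\geq\delta(x)\mbox{ for all }\tau\in F(x)\right\} .$$
This set is convex, and by steps 2 and 3 it does not contain $0$. It is not
empty: it contains $\bar\tau/\|\bar\tau\|$, where $\bar\tau$ is the point of
least norm in the closure of $F(x)$.

The graph of $Z$ is closed. Indeed, let $x^j\to x$ and $q^j\to q$ with
$q^j\in Z(x^j)$, and let $\tau\in F(x)$. By (\ref{Flsc}) there are
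$\tau_j\in F(x^j)$ which tend to $\tau$, so
$$\la\tau,q\ra\ =\ \lim\,\la\tau_j,q^j\ra\ \geq\ \liminf\delta(x^j)\ \geq\
\delta(x) .$$

For any $r>0$, lemma \ref{lborsuk} gives $x\in W$ with $\|x\|=r$ and a unit
vector $u$ such that each of $Z(x)$, $Z(-x)$ contains a multiple of $u$, with a
coefficient in $(0,1]$. Hence $\la\tau,u\ra\geq\delta(x)$ on $F(x)$ and
$\la\tau,u\ra\geq\delta(-x)$ on $F(-x)$. By step 2,
$$2\|\tau_0\|\ \geq\ \la2\tau_0,u\ra\ \geq\ \delta(x)+\delta(-x) .$$
One of the points $\pm x$ has a non negative last coordinate. By steps 3 and 4
the right hand side tends to $+\infty$ with $r$. This contradiction proves that
$k>\dim W$. $\quad\blacksquare$

\medskip

Together with theorems \ref{tgraph}, \ref{tglobal} and proposition \ref{pfan},
this gives the exact numbers.

\begin{cor}
Let $n\geq1$. The least $k$ such that every closed BB-graph in
$\R^n\times\R^n$ has a dilation with $k$ hidden variables is $n$. The least $k$
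such that every real valued bipotential on $\R^n$ has a dilation with $k$ hidden
variables is $n+1$. Both numbers are the same for Fan covers as for arbitrary
families of potentials with a bi-convex lsc envelope.
\end{cor}

The obstruction is not caused by a lack of smoothness. The point (B) applies to
the real analytic bipotential $\la x,y\ra+\sqrt{1+E(x,y)^2}-1$. This function
needs $n+1$ hidden variables, although one is enough to reproduce it on any
bounded set.

Two questions remain open. We do not know whether every lsc bipotential with
infinite values has a dilation, since theorem \ref{tglobal} covers only suprema
of real valued bi-convex functions. We also do not know whether theorem
\ref{tmain} stays true for envelopes which are lsc only in each argument
separately.

\end{document}
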